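# Minimax Rates for Combining Observational and Randomized Data through a Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A small randomized trial can correct heterogeneous treatment effects learned from a large confounded study. Hatt et al. (2022) analyze a correction based on a shared representation and state an error bound of order $C/\sqrt n+\kappa C_{\mathcal B}/\sqrt m$. Here $n$ and $m$ are the observational and trial sample sizes, $\kappa$ bounds the covariate density ratio, and $C$ and $C_{\mathcal B}$ are the complexities of the full model and of the confounding bias. We determine the minimax rate in their model for arbitrary bounds on metric entropy, up to a squared logarithm in one term. In terms of their constants, and up to logarithms, the rate is
$$\min\Big\{1,\ \frac{C}{\sqrt n}+C_{\mathcal B}\sqrt{\frac{\kappa}{m}}+\frac{\kappa C^2}{m}\Big\}.$$
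The leading cost of covariate shift thus drops from $\kappa$ to $\sqrt\kappa$. No estimator avoids the last, second-order term, and we show that the earlier bound, which omits it, fails as stated. The rate is attained by fitting the bias on the largest balanced subset of the trial, without knowing or modeling the density ratio.

## 1 Introduction

Choosing a treatment for a patient requires knowing how its effect varies with the patient's characteristics. Health records are plentiful and describe the population to be treated, but they are confounded. Trials remove confounding, but they enroll few people, usually from a different population.

Hatt et al. (2022) combine the two sources in two steps. They fit a representation and confounded outcome models to $n$ observational records. They then fit a bias function on that representation to $m$ trial records. Their Theorem 1 bounds the mean squared error of the estimated effect, in the observational population, by
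$$\tilde O\Big(\frac{C_\Phi+C_{\mathcal H}}{\sqrt n}+\frac{\kappa\,C_{\mathcal B}}{\sqrt m}\Big).\tag{1}$$
The three constants measure the complexity of the representations, the outcome models and the bias functions.

This paper replaces (1) by the optimal bound. The main difficulty is that the first step is accurate only on average over the observational population. A trial may recruit heavily from the small group on which that step is wrong, and the second step then mistakes this error for confounding. We find what it costs to protect against this. The trial pays the ordinary regression rate for the bias class, but only the *noiseless* regression rate for the full class.

The paper makes three **contributions**.

1. We give a procedure and a finite sample bound for arbitrary bounded classes (Theorem 1). For the networks of Hatt et al., it replaces $\kappa$ by $\sqrt\kappa$ in the leading trial term. For smaller classes it gives faster rates. The procedure adapts to the unknown overlap and to how well the representation transfers.
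2. We prove a lower bound that matches jointly in the sample sizes, the entropies, both directions of overlap and the transfer constant (Theorem 2).
3. We show that no estimator attains (1) over the network classes for which it is stated (Proposition 1).

| Question | Answer | Where |
|---|---|---|
| Which trial records should be used? | A largest balanced subset | Section 4 |
| What is the best achievable error? | The rate (4) | Theorems 1 and 2 |
| Can the trial pay for the bias class alone? | Not in general | Proposition 1 |
| When do observational outcomes help? | Under three explicit conditions | Section 5.3 |

## 2 Related Work

**(i) Combining trials with observational studies.** Kallus et al. (2018) correct an observational estimate by a linear function fitted on a trial. Hatt et al. (2022) extend this idea to learned representations, and we use their model. Asiaee et al. (2023) and Asiaee and Pal (2026) calibrate observational outcome models to a trial and prove complexity-based risk bounds. Jung and Yang (2026) borrow from observational data without modeling the confounding.

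*Relation to this paper:* The last three works target the trial population. We keep the observational population as the target, and we give matching lower bounds.

**(ii) Covariate shift.** Cortes et al. (2010) analyze importance weighting, and Lee and Ma (2025) analyze a doubly robust version based on pilot estimates. Ma et al. (2023) identify $m/\kappa$ as the effective sample size for well-specified kernel regression. Amortila et al. (2024) show that least squares amplifies misspecification under shift, and they remove the amplification when the misspecification is uniformly small. Yamamoto and Wainwright (2026) avoid density ratios by fitting an auxiliary function, whose entropy enters their estimation error.

*Relation to this paper:* Our second-stage class is misspecified by an amount that is small only in mean square, and the density ratio is an arbitrary unknown bounded function. Our selection rule combines two existing ideas. One is to take a largest balanced subsample (Zubizarreta et al., 2014; Cohn and Zubizarreta, 2022). The other is to balance squared differences of hypotheses (Mansour et al., 2009).

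**(iii) Representation transfer.** Tripuraneni et al. (2020) give bounds under a task diversity condition, of which Condition 1 below is an instance. Watkins et al. (2023) obtain optimistic rates, and Zhang et al. (2024) allow the covariate laws to differ across tasks.

*Relation to this paper:* Those bounds measure error in the population that supplies the small sample. Moving them to our target by a change of measure multiplies them by $\kappa$. They also need the large sample to cover the small one, which we do not require.

## 3 Preliminaries

### 3.1 Problem Setup

A record consists of covariates $X$, a treatment $T\in\{0,1\}$ and an outcome $Y$. We write $Z=(X,T)$. There are two independent i.i.d. samples, of sizes $n\ge 2m$:

- $n$ observational records, with $X\sim P$, $Z\sim\mu$ and $Y=f^*(Z)+\xi$;
- $m$ trial records, with $X\sim Q$, $Z\sim\nu$ and $Y=g^*(Z)+\xi$.

In both, $\mathbb E[e^{\lambda\xi}\mid Z]\le e^{\lambda^2/2}$ for all real $\lambda$. The trial is unconfounded, and the potential outcomes have the same law given $X$ in both studies. The conditional average treatment effect is therefore $\tau(x)=g^*(x,1)-g^*(x,0)$. The loss is
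$$\epsilon_{\rm PEHE}(\hat\tau)=\int(\hat\tau-\tau)^2\,dP.$$

### 3.2 Assumptions

Let $\Phi$ be a class of representations. Let $\mathcal H$ and $\mathcal B$ be classes of outcome and bias functions on the representation space, which we call *heads*. Heads are bounded by $1$ in absolute value on the ranges of the representations. Other bounds on the heads and the noise are handled by rescaling $Y$.

**Assumption 1 (Realizability).** For some $\phi^*\in\Phi$, $h_0,h_1\in\mathcal H$ and $\delta_0,\delta_1\in\mathcal B$,
$$f^*(x,t)=h_t\circ\phi^*(x),\qquad g^*(x,t)=(h_t+\delta_t)\circ\phi^*(x).$$

**Assumption 2 (Overlap).** Both propensity scores lie in $[\pi,1-\pi]$ for some $\pi>0$. Moreover $dP/dQ\le\kappa<\infty$ and $dQ/dP\le\rho$. The value $\rho=\infty$ is allowed and means that the last restriction is absent.

Hatt et al. place no bound on $\rho$. They define their density ratio after applying the representation. Their proof takes the representation to be invertible, in which case the two definitions agree.

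For $\phi\in\Phi$, let
$$d_{\mathcal H}(\phi)=\sum_{t=0}^1\inf_{h\in\mathcal H}\mathbb E_P\big(h\circ\phi-h_t\circ\phi^*\big)^2.$$
Define $d_{\mathcal B}(\phi)$ in the same way from $\mathcal B$ and $\delta_t$. The following is Condition 1 of Hatt et al.

**Condition 1 (Transfer).** The representation $\hat\phi$ fitted in the first step satisfies $d_{\mathcal B}(\hat\phi)\le\gamma\,d_{\mathcal H}(\hat\phi)$, where $\gamma\ge1$.

Two outcome functions need not determine the representation. We therefore track $\gamma$, and we write $\gamma=\infty$ when the condition is dropped.

### 3.3 Notation

We use three classes of functions of $(x,t)$, in which the heads range freely over $\mathcal H$ and $\mathcal B$:
$$\mathcal F=\{h'_t\circ\phi(x):\phi\in\Phi\},\quad \mathcal G=\{(h'_t+\delta'_t)\circ\phi(x):\phi\in\Phi\},\quad \mathcal B_\phi=\{\delta'_t\circ\phi(x)\}.$$
For a set $S$ of records, $\|u\|_S^2$ is the average of $u(Z)^2$ over $S$. We write $\|u\|_\mu$ for the $L_2(\mu)$ norm and $\mathcal A-\mathcal A$ for the differences of members of $\mathcal A$. The symbol $\lesssim$ hides constants depending only on $\pi$, and $\tilde O$ also hides logarithms. Suprema and selections are assumed measurable.

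A class has *profile* $M$, a nonincreasing function on $(0,1]$, if the following holds. For every $\varepsilon$ and every set of at most $2n$ points, some subclass of size at most $e^{M(\varepsilon)}$ approximates each member within $\varepsilon$ at all those points. We call such a subclass an $\varepsilon$-net.

Fix a failure probability $p\in(0,1)$ and put $\ell=\log(25/p)$.

**Assumption 3 (Complexity).** The classes $\mathcal F$ and $\mathcal G$ have profile $M$, every $\mathcal B_\phi$ has profile $M_{\mathcal B}$, and $M\ge M_{\mathcal B}\ge\ell$.

The last inequalities can always be arranged by enlarging the profiles. For real $N>0$, define
$$r(N)=\inf_{0<\varepsilon\le1}\Big\{\varepsilon^2+\frac{M(\varepsilon)}N\Big\},\qquad s(N)=\inf_{k\in\mathbb N_0}\Big\{4^{-k}+\frac1N\sum_{j=0}^k4^{-j}M(2^{-j})\Big\}.\tag{2}$$
Define $r_{\mathcal B}$ and $s_{\mathcal B}$ from $M_{\mathcal B}$ in the same way.

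The function $r$ is the classical rate of regression with noise (Yang and Barron, 1999). We call $s$ the noiseless rate: by Lemma 1, a function in the class that fits $N$ noiseless observations exactly has squared error $O(s(N))$.

All four functions are nonincreasing and at least $\ell/N$, and each becomes nondecreasing when multiplied by $N$. Taking $2^{-k-1}<\varepsilon\le2^{-k}$ shows that $s\le4r$ and $s_{\mathcal B}\le4r_{\mathcal B}$.

## 4 Combining the Data on a Balanced Subset of the Trial

We fit by least squares over nets. For a class $\mathcal A$ with profile $M$ and a set $S$ of records, choose $\varepsilon$ with $\varepsilon^2+M(\varepsilon)/|S|\le2r(|S|)$. Choose an $\varepsilon$-net on the points of $S$ without looking at their outcomes. Let $\mathrm{LS}(\mathcal A,S)$ be the member of the net with the smallest residual sum of squares. For a class with profile $M_{\mathcal B}$, use $M_{\mathcal B}$ and $r_{\mathcal B}$ instead.

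Put $c_0=1100$ and $c_1=2c_0^2$. We have not optimized these constants.

**Step 1 (Observational fit).** Set aside $m$ observational records as a reference sample $V$. Apply $\mathrm{LS}$ over $\mathcal F$ to the other $n-m$ records, obtaining $\hat f$ with representation $\hat\phi$. The candidate corrected models form the class $\hat{\mathcal G}=\hat f+\mathcal B_{\hat\phi}\subseteq\mathcal G$, which has profile $M_{\mathcal B}$.

**Step 2 (Selection).** Call a nonempty set $S$ of trial records *balanced* if
$$\max\{\|u\|_S^2,\|u\|_V^2\}\le c_1\Big(\min\{\|u\|_S^2,\|u\|_V^2\}+s_{\mathcal A}(|S|)\Big)\quad\text{for all }u\in\mathcal A-\mathcal A,\tag{3}$$
both for $(\mathcal A,s_{\mathcal A})=(\hat{\mathcal G},s_{\mathcal B})$ and for $(\mathcal A,s_{\mathcal A})=(\mathcal G,s)$. Singletons are balanced, since $|u|\le4$. Let $\hat S$ be a largest balanced set, with ties broken by record index.

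**Step 3 (Correction).** Compute $\hat g_1=\mathrm{LS}(\hat{\mathcal G},\hat S)$ and $\hat g_2=\mathrm{LS}(\mathcal G,\hat S)$. Set $\hat g=\hat g_1$ if $\|\hat g_1-\hat g_2\|_{\hat S}^2\le512\,r(|\hat S|)$, and $\hat g=\hat g_2$ otherwise. Return $\hat\tau(x)=\hat g(x,1)-\hat g(x,0)$.

Balance over $\mathcal G$ keeps the first-step error from being concentrated on $\hat S$. Balance over $\hat{\mathcal G}$ carries the fitted correction from $\hat S$ to the target population. Selection uses no trial outcomes, which is why the full class costs only its noiseless rate. The comparison with $\hat g_2$ protects against a representation that does not transfer.

## 5 Finite Sample Learning Bounds

### 5.1 Main Result

Define
$$\mathcal R=\min\Big\{1,\ \ r\big(\tfrac m\kappa\big),\ \ \gamma\,r(n)+r_{\mathcal B}\big(\tfrac m\kappa\big)+\min\big\{s\big(\tfrac m\kappa\big),\ \kappa\rho\gamma\,r(n)\big\}\Big\}.\tag{4}$$

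**Theorem 1 (Upper bound).** Under Assumptions 1–3 and Condition 1, with probability at least $1-p$,
$$\epsilon_{\rm PEHE}(\hat\tau)\lesssim\mathcal R.$$
The procedure does not depend on $\kappa$, $\rho$, $\gamma$ or $\pi$.

*Proof.* See Appendix A.

The sum in (4) has three parts.

**(i) The observational fit.** The term $\gamma r(n)$ is the error that the first step leaves in the target population. It carries no density ratio.

**(ii) The bias function.** The term $r_{\mathcal B}(m/\kappa)$ is the rate for learning the bias from $m/\kappa$ records drawn from the target population. It can be much smaller than the bound $\kappa r_{\mathcal B}(m)$ given by a change of measure.

**(iii) Their interaction.** The last term is the cost of first-step error that falls on trial participants. It is at most $s(m/\kappa)$, even if most participants lie outside the support of $P$.

We now specialize to the setting of (1). A class has *Rademacher constant* $A$ if $\mathbb E\sup_f\sum_{i=1}^N\sigma_if(x_i)\le A\sqrt N$ for all $N$ and all points $x_i$, where the $\sigma_i$ are independent signs.

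**Corollary 1 (Norm-bounded networks).** Let Assumptions 1 and 2 and Condition 1 hold. Suppose that

- each of the $d_\phi$ coordinates of $\Phi$ has Rademacher constant $C_\Phi/d_\phi$;
- $\mathcal H$ and $\mathcal B$ have Rademacher constants $C_{\mathcal H}$ and $C_{\mathcal B}\ge1$ on the ranges of the representations;
- the heads are $L$-Lipschitz for the maximum norm.

Put $C=LC_\Phi+C_{\mathcal H}+C_{\mathcal B}$. With the profiles given in Appendix A.3, with probability at least $1-p$,
$$\epsilon_{\rm PEHE}(\hat\tau)\le\tilde O\left(\min\Big\{1,\ C\sqrt{\frac\kappa m},\ \frac{\gamma C}{\sqrt n}+C_{\mathcal B}\sqrt{\frac\kappa m}+\min\Big\{\frac{\kappa C^2}m,\frac{\kappa\rho\gamma C}{\sqrt n}\Big\}\Big\}\right).\tag{5}$$

*Proof.* See Appendix A.3.

The networks of Hatt et al. satisfy these hypotheses with the constants in (1), which they obtain from Theorem 2 of Golowich et al. (2018). They absorb $L$ and $\gamma$ into $\tilde O$.

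### 5.2 Optimality

Let $\mathcal R^-$ be (4) with $s(m/\kappa)$ replaced by $s(m/\kappa)/\log^2(4n)$.

**Theorem 2 (Lower bound).** Let $n\ge2m$, $\kappa\ge2$, $\rho\in[2,\infty]$ and $\gamma\in[4,\infty]$. Let $M\ge M_{\mathcal B}\ge100$ be any nonincreasing functions. There are classes $\Phi,\mathcal H,\mathcal B$ with these profiles, and a finite family of data distributions, with the following properties.

1. Each distribution satisfies Assumptions 1 and 2, with $\pi=1/2$, Gaussian noise and the same $P$. The inequality in Condition 1 holds at every $\phi\in\Phi$.
2. Every estimator has $\epsilon_{\rm PEHE}\ge c\,\mathcal R^-$ with probability at least $1/4$ under some member of the family. Here $c>0$ is an absolute constant.

If $M(\varepsilon)=C^2/\varepsilon^2$ and $M_{\mathcal B}(\varepsilon)=C_{\mathcal B}^2/\varepsilon^2$, the classes also satisfy the hypotheses of Corollary 1 with constants $O(C)$ and $C_{\mathcal B}$. Hence (5) is optimal under those hypotheses, up to logarithms.

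*Proof.* See Appendix B.

Theorem 2 is a worst case over classes of the given complexity. The next result shows that an interaction term is also needed for the particular networks of Hatt et al.

**Proposition 1 (The bound (1) is unattainable).** Let $m\ge2$ and $n=m^5$. There is a norm-bounded class of two-layer tanh representations with linear heads, and a family of distributions, such that:

1. Assumptions 1 and 2 hold with $\kappa=2$ and $\rho<\infty$, and Condition 1 holds at every $\phi$ with $\gamma=1$.
2. The input dimension is polynomial in $m$. The inputs, the output layer and the heads have norms bounded by absolute constants.
3. The bound (1) is $\tilde O(m^{-1/2})$, yet every estimator has $\epsilon_{\rm PEHE}\ge1/128$ with probability at least $2/5$ under some member of the family.

*Proof.* See Appendix C.

The gap in the proof of (1) lies in the first lemma of that paper's appendix. Symmetrization is applied there to the difference between a trial loss and an importance-weighted trial loss, although the two have different distributions.

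### 5.3 Comparison with the Earlier Bound and Improvement Conditions

**Comparison with (1).** Treat $L$ and $\gamma$ as constants. The interaction term in (5) is dominated by the other two if $m\ge\kappa C^4/C_{\mathcal B}^2$, or if $n\ge\kappa\rho^2(C/C_{\mathcal B})^2m$, or if $\kappa\rho=O(1)$. In each case,
$$\epsilon_{\rm PEHE}(\hat\tau)\le\tilde O\Big(\frac{C_\Phi+C_{\mathcal H}}{\sqrt n}+\frac{\sqrt\kappa\,C_{\mathcal B}}{\sqrt m}\Big).$$
This improves the second term of (1) by a factor $\sqrt\kappa$. In general, the interaction term is at most the square of $C\sqrt{\kappa/m}$, the rate without transfer.

**Other entropies.** Let $M(\varepsilon)=A\varepsilon^{-\omega}$ and $N\ge2A$. Evaluating (2) gives the following orders, with constants depending on $\omega$.

| Entropy exponent | $r(N)$ | $s(N)$ |
|---|---|---|
| $0\le\omega<2$ | $(A/N)^{2/(2+\omega)}$ | $A/N$ |
| $\omega=2$ | $(A/N)^{1/2}$ | $(A/N)\log(N/A)$ |
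| $\omega>2$ | $(A/N)^{2/(2+\omega)}$ | $(A/N)^{2/\omega}$ |

Suppose the bias class has exponent $\omega_{\mathcal B}$, $\gamma$ is fixed, $\rho=\infty$ and $n$ is arbitrarily large. The optimal error then decays in $m/\kappa$ with exponent $\min\{2/(2+\omega_{\mathcal B}),\,2/\omega\}$. So the exponent of the bias class alone is attainable exactly when $\omega\le\omega_{\mathcal B}+2$.

**When to combine.** Without transfer, that is, for $\gamma=\infty$, the rate is $\min\{1,r(m/\kappa)\}$. Suppose $r(m/\kappa)\le1$. Up to the logarithm in Theorem 2, observational outcomes improve on this worst-case rate if and only if each of
$$\gamma r(n),\qquad r_{\mathcal B}(m/\kappa),\qquad\min\{s(m/\kappa),\,\kappa\rho\gamma r(n)\}$$
is of smaller order than $r(m/\kappa)$. For $\omega=0$, the rates $s$ and $r$ have the same order. An improvement then requires a bound on $\rho$, however simple the bias is.

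## 6 Discussion

In the shared representation model, a trial of size $m$ is worth $m/\kappa$ records from the target population. It pays for the bias class at the noisy rate and for the full class at no more than the noiseless rate. This last cost vanishes as $n$ grows if the observational study also covers the trial population.

Our results are statistical. The search over subsets and nets is not efficient, the constants are large, and the procedure needs bounds on the entropies and the noise level. It also needs the covariates and treatments of $m$ observational records to be shared with the trial analyst. The factor $\log^2(4n)$ in the interaction term remains open, as do the sharp rate as $\kappa\to1$ and the rate for each individual class.

## Appendix A. Proofs of the Upper Bounds

### A.1 Two Lemmas

Both lemmas are versions of standard results, and the first is close to the optimistic bounds of Srebro et al. (2010). In both, $\mathcal A$ takes values in $[-2,2]$ and has a profile $M\ge\ell$, from which $r$ and $s$ are computed.

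**Lemma 1 (Comparison of norms).** Let $S$ be an i.i.d. sample from $\mu$ of size $N\le n$. With probability at least $1-4e^{-\ell}$, every $u\in\mathcal A-\mathcal A$ satisfies
$$\max\{\|u\|_S^2,\|u\|_\mu^2\}\le c_0\big(\min\{\|u\|_S^2,\|u\|_\mu^2\}+s(N)\big).$$

*Proof.* Fix $\varepsilon=2^{-j}$, take an independent copy $(Z_i')$ of the sample, and set
$$U=\sup_u\sum_{i=1}^N\Big(\mathbf 1\{|u(Z_i)|>5\varepsilon\}-2\cdot\mathbf 1\{|u(Z_i')|>\varepsilon\}\Big).$$
Condition on the unordered pairs $\{Z_i,Z_i'\}$. On these points, $\mathcal A-\mathcal A$ has a $2\varepsilon$-net of size at most $e^{2M(\varepsilon)}$. If $u'$ in the net approximates $u$, then on these points
$$\mathbf 1\{|u|>5\varepsilon\}\le\mathbf 1\{|u'|>3\varepsilon\}\le\mathbf 1\{|u|>\varepsilon\}.$$
So $U\le\max_{u'}\sum_i(a_i-2a_i')$, where $a_i$ and $a_i'$ are the values of the middle indicator at $Z_i$ and $Z_i'$.

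The orders within the pairs are independent and uniform. The conditional mean of $e^{(a_i-2a_i')/3}$ is $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, and each is at most $1$. Hence $\mathbb Ee^{U/3}\le e^{2M(\varepsilon)}$.

Let $\mu_S$ be the empirical measure, and let $(\lambda,\lambda')$ be either $(\mu_S,\mu)$ or $(\mu,\mu_S)$. Integrating out one of the two samples by Jensen's inequality gives the same exponential moment bound for
$$N\sup_u\big[\lambda(|u|>5\varepsilon)-2\lambda'(|u|>\varepsilon)\big].$$
This variable therefore exceeds $3(2M(\varepsilon)+\ell+j)$ with probability at most $e^{-\ell-j}$. Take a union bound over $j\ge0$ and both orders. With probability at least $1-4e^{-\ell}$, for all $u$ and $j$,
$$\lambda(|u|>5\cdot2^{-j})\le2\lambda'(|u|>2^{-j})+\frac{9M(2^{-j})+3j}N.$$
For $|y|\le4$ and any $k\ge0$,
$$y^2\le25\cdot4^{-k}+100\sum_{j=0}^k4^{-j}\mathbf 1\{|y|>5\cdot2^{-j}\},\qquad\sum_{j\ge0}4^{-j}\mathbf 1\{|y|>2^{-j}\}\le\tfrac43y^2.$$
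Combining these with $\sum_jj4^{-j}=4/9$ and $M\ge1$ gives
$$\|u\|_\lambda^2\le\tfrac{800}3\|u\|_{\lambda'}^2+25\cdot4^{-k}+\frac{1034}N\sum_{j=0}^k4^{-j}M(2^{-j}).$$
Take the infimum over $k$. ∎

**Lemma 2 (Least squares on a net).** Let $S$ consist of $N\le n$ fixed points with outcomes $Y_i=g(Z_i)+\xi_i$. Here $g$ is arbitrary, and the $\xi_i$ are independent and satisfy the noise condition. With probability at least $1-e^{-\ell}$,
$$\|\mathrm{LS}(\mathcal A,S)-g\|_S^2\le4\inf_{f\in\mathcal A}\|f-g\|_S^2+128\,r(N).$$

*Proof.* Let $f^\circ$ be the member of the net closest to $g$. By a union bound, with probability at least $1-e^{-\ell}$, every $f$ in the net satisfies
$$\frac1N\sum_i\xi_i(f-f^\circ)(Z_i)\le2\|f-f^\circ\|_S\sqrt{M(\varepsilon)/N}.$$
Let $\Delta$ be the distance from the fit to $g$. The distance from the fit to $f^\circ$ is at most $2\Delta$. Comparing residual sums of squares gives
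$$\Delta^2\le\|f^\circ-g\|_S^2+8\Delta\sqrt{M(\varepsilon)/N},$$
so $\Delta^2\le2\|f^\circ-g\|_S^2+64M(\varepsilon)/N$. Finally, $\|f^\circ-g\|_S^2\le2\inf_f\|f-g\|_S^2+2\varepsilon^2$. ∎

### A.2 Proof of Theorem 1

Put $N=m/\kappa$ and
$$W=\gamma r(n)+r_{\mathcal B}(N)+\min\{s(N),\kappa\rho\gamma r(n)\}.$$
The loss is at most $64$ and at most $(2/\pi)\|\hat g-g^*\|_\mu^2$. If $\pi N<8\ell$, then $\mathcal R\ge\pi/8$ and the claim is trivial. So assume $\pi N\ge8\ell$. We show that $\|\hat g-g^*\|_\mu^2\lesssim\min\{W,r(N)\}$.

**The observational fit.** Lemmas 2 and 1 for $\mathcal F$, together with $n-m\ge n/2$, give $\|\hat f-f^*\|_\mu^2\lesssim r(n)$. By Condition 1,
$$d_{\mathcal B}(\hat\phi)\le\gamma d_{\mathcal H}(\hat\phi)\le(\gamma/\pi)\|\hat f-f^*\|_\mu^2.$$
So some $\tilde g\in\hat{\mathcal G}$ satisfies
$$\|\tilde g-g^*\|_\mu^2\lesssim\gamma r(n).\tag{6}$$
If $\gamma=\infty$, take any $\tilde g\in\hat{\mathcal G}$. Condition on the $n-m$ records used so far. Then $\hat{\mathcal G}$ and $\tilde g$ are fixed.

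**A large balanced set exists.** We have $d\mu/d\nu\le\kappa/\pi$. For the analysis only, mark each trial record independently with probability $(\pi/\kappa)(d\mu/d\nu)(Z_i)$. Given which indices are marked, the marked points are i.i.d. from $\mu$.

The number of marks is binomial with mean $\pi N$. By Chernoff's bound, it is at least $N_0=\lceil\pi N/2\rceil$ except with probability $e^{-\pi N/8}\le e^{-\ell}$. Let $S_0$ consist of the first $N_0$ marked records.

Apply Lemma 1 to each of $\mathcal G$ and $\hat{\mathcal G}$, on each of $S_0$ and $V$. Passing through $\|u\|_\mu$, and using $N_0\le m$, shows that $S_0$ satisfies (3). Therefore $\hat N:=|\hat S|\ge N_0$.

Now combine (3) for $\hat S$ with Lemma 1 on $V$. For both pairs $(\mathcal A,s_{\mathcal A})$ and all $u\in\mathcal A-\mathcal A$,
$$\|u\|_\mu^2\lesssim\|u\|_{\hat S}^2+s_{\mathcal A}(\hat N),\qquad\|u\|_{\hat S}^2\lesssim\|u\|_\mu^2+s_{\mathcal A}(\hat N).\tag{7}$$

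**The first-step error on $\hat S$.** Let $v=\tilde g-g^*\in\mathcal G-\mathcal G$. By (6) and (7),
$$\|v\|_{\hat S}^2\lesssim\gamma r(n)+s(N).$$
If $\rho<\infty$, there is a second bound. A variable $U\in[0,1]$ satisfies $\mathbb Ee^U\le e^{2\mathbb EU}$. Apply this to $v(Z_i)^2/16$ over the whole trial. With probability at least $1-e^{-\ell}$,
$$\|v\|_{\hat S}^2\le\frac1{N_0}\sum_{i=1}^mv(Z_i)^2\le\frac{2m\|v\|_\nu^2+16\ell}{N_0}\lesssim\kappa\rho\gamma r(n)+r_{\mathcal B}(N),$$
where we used $d\nu/d\mu\le\rho/\pi$. Together, the two bounds give $\|v\|_{\hat S}^2\lesssim W$.

**The correction.** The set $\hat S$ is determined by the observational data and the trial points $Z_i$. Lemma 2 therefore applies conditionally on these. With $e_k=\|\hat g_k-g^*\|_{\hat S}^2$, it gives
$$e_1\le4\|v\|_{\hat S}^2+128\,r_{\mathcal B}(\hat N)\lesssim W,\qquad e_2\le128\,r(\hat N).$$

Suppose $\hat g=\hat g_1$. Applying (7) to $\hat g_1-\tilde g\in\hat{\mathcal G}-\hat{\mathcal G}$ gives
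$$\|\hat g-g^*\|_\mu^2\lesssim\|v\|_\mu^2+e_1+\|v\|_{\hat S}^2+s_{\mathcal B}(\hat N)\lesssim W.$$
The test in Step 3 and the bound on $e_2$ also give $e_1\lesssim r(\hat N)$. So (7) for $\mathcal G$ gives $\|\hat g-g^*\|_\mu^2\lesssim r(N)$.

Suppose instead that $\hat g=\hat g_2$. The triangle inequality gives $\sqrt{e_1}>(\sqrt{512}-\sqrt{128})\,r(\hat N)^{1/2}$, so $r(\hat N)\le e_1\lesssim W$. Then (7) for $\mathcal G$ gives
$$\|\hat g-g^*\|_\mu^2\lesssim r(\hat N)\lesssim\min\{W,r(N)\}.$$

We used Lemma 1 five times, Lemma 2 three times and two further tail bounds. The total failure probability is at most $25e^{-\ell}=p$. ∎

### A.3 Proof of Corollary 1

We use the following consequence of Lemma 3.5 of Alon et al. (1997). Suppose a class takes values in an interval of length $b$ and has fat-shattering dimension at most $k$ at margin $\varepsilon/4$. Then, on any $N$ points, it has a maximum-norm $\varepsilon$-cover whose log-size is $O(k\log^2(2+Nb/\varepsilon))$.

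Consider a class with Rademacher constant $A$. If it shatters $k$ points with margin $\varepsilon$, then $k\varepsilon\le A\sqrt k$, as observed by Srebro et al. (2010). Taking $N=1$ in the definition shows that, after a fixed function is subtracted, its values lie in $[0,2A]$. On $2n$ points, its covers therefore have log-size
$$O\big(A^2\varepsilon^{-2}\log^2(2+nA/\varepsilon)\big).$$
A cover can be made to consist of members of the class by doubling its radius.

Cover each coordinate of $\Phi$ at radius $\varepsilon/(8L)$, and choose one member of $\Phi$ from each nonempty product cell. This approximates every representation within $\varepsilon/(4L)$. On the image points of each chosen representation, take $\varepsilon/4$-nets of the heads. The result is an $\varepsilon$-net of $\mathcal G$, and likewise of $\mathcal F$. So Assumption 3 holds with
$$M(\varepsilon)=c'C^2\varepsilon^{-2}\log^2(2nC/\varepsilon)+\ell$$
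for an absolute constant $c'$, and with $M_{\mathcal B}$ given by the same formula for $C_{\mathcal B}$.

For $N\ge C^2$, the choice $\varepsilon^4=C^2/N$ gives $r(N)=\tilde O(C/\sqrt N)$. The same argument applies to $r_{\mathcal B}$. For smaller $N$, the corresponding term of (5) exceeds $1$, and the bound $\mathcal R\le1$ suffices. The choice $k=\max\{0,\lceil\log_4N\rceil\}$ gives $s(N)=\tilde O(C^2/N)$. Substitute these bounds into (4). ∎

## Appendix B. Proof of Theorem 2

Put $N=m/\kappa$. If $\gamma=\infty$, replace it by a finite $\gamma\ge4$ with $\gamma r(n)\ge1$, which leaves $\mathcal R^-$ unchanged. We have $\mathcal R^-\le R_1+R_2+R_3$, where
$$R_1=\min\{1,r(N),\gamma r(n)\},\quad R_2=\min\{1,r_{\mathcal B}(N)\},\quad R_3=\min\Big\{1,\frac{s(N)}{\log^2(4n)},\kappa\rho\gamma r(n)\Big\}.$$
We give one construction for each term. The theorem follows by using the construction for the largest.

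### B.1 Common Ingredients

**The causal model.** Treatments are fair coins given $X$. The noise is $\mathcal N(0,1)$ in the trial and $\mathcal N(0,1/2)$ in the observational study. Every construction has $|f^*-g^*|\le1/2$.

Such data do arise from confounding. Given $X=x$, let $p_t$ and $\bar p_t$ be the densities of $\mathcal N(g^*(x,t),1)$ and $\mathcal N(f^*(x,t),1/2)$. Then $\bar p_t/p_t\le\sqrt2e^{1/4}<2$. In the observational study, draw $T$, then draw $Y(T)$ from $\bar p_T$ and $Y(1-T)$ from $2p_{1-T}-\bar p_{1-T}$. Each $Y(t)$ then has conditional density $p_t$. In the trial, use the same conditional law of $(Y(0),Y(1))$ with an independent treatment.

**Testing tools.** We use the standard reduction from estimation to testing (Tsybakov, 2009). If the effects under different hypotheses are at squared distance at least $\Delta$, then an estimate with loss below $\Delta/4$ identifies the hypothesis.

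Let $L_1,\dots,L_D$ be likelihood ratios with respect to a law $\mathbb P_0$, with $\mathbb E_0L_jL_{j'}=1$ for $j\ne j'$. By the Cauchy–Schwarz inequality, their uniform mixture $\bar{\mathbb P}$ satisfies
$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le\tfrac12\big(\max_j\mathbb E_0L_j^2/D\big)^{1/2}.\tag{8}$$
The definition of $r$ shows that, for $\varepsilon\in(0,1]$ and any $N'>0$,
$$\varepsilon^2\le r(N')/2\quad\Longrightarrow\quad N'\varepsilon^2\le M(\varepsilon).\tag{9}$$

**Trial problems.** Let $D(\varepsilon)=\lfloor e^{M(\varepsilon)/3}\rfloor$. A *trial problem at scale $\varepsilon\in(0,1]$* has $D=D(\varepsilon)$ maps $\psi_1,\dots,\psi_D$ into $[-\varepsilon/4,\varepsilon/4]^d$, with $d\le2$. It also has covariate laws $P$ and $Q_1,\dots,Q_D$. A hypothesis is a pair $(j,\beta)$, where $\beta$ is a coordinate projection. Under it, the trial covariates follow $Q_j$ and $g^*(x,t)=t\,\beta\circ\psi_j(x)$.

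The next lemma adds an observational study that satisfies Condition 1 but reveals almost nothing.

**Lemma 3.** Suppose that $\mathbb E_P(\beta\circ\psi_j-\beta\circ\psi_{j'})^2\le b$ for all $j,j',\beta$, where
$$0<b\le\min\{\varepsilon^2/8,\ \gamma r(n)/16\}.$$
Then the trial problem extends to a model with profiles $M$ and $M_{\mathcal B}$ that satisfies Assumption 1, and Condition 1 at every $\phi$. The extension adds independent covariates and a nuisance index on which the trial law does not depend. When this index is uniform, the observational sample is within total variation $1/16$ of one fixed law, for every $(j,\beta)$.

*Proof.* Put $\alpha=\sqrt{2b/\gamma}$, $\varepsilon'=2\alpha$ and $D'=D(\varepsilon')$. Then $\varepsilon'\le\varepsilon/2$ and $\varepsilon'^2\le r(n)/2$. In both studies, append independent signs $\sigma_{jk}$, for $j\le D$ and $k\le D'$, to the covariates. Write a point of the representation space as $(y_0,y)$, and take
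$$\Phi=\{\phi_{jk}=(\alpha\sigma_{jk},\psi_j)\},\qquad\mathcal H=\{0,y_0\},\qquad\mathcal B=\{0\}\cup\{\beta(y)-y_0\}_\beta.$$
Under $(j,\beta)$ and nuisance index $k$, let $\phi^*=\phi_{jk}$, $h_1=y_0$, $\delta_1=\beta(y)-y_0$ and $h_0=\delta_0=0$. Then $g^*$ is unchanged, and $f^*(x,t)=t\alpha\sigma_{jk}$.

*Condition 1.* Both sides vanish at $\phi^*$. At any other $\phi$, independence of the signs gives $d_{\mathcal H}(\phi)=\alpha^2$ and
$$d_{\mathcal B}(\phi)\le2\alpha^2+b=(2+\gamma/2)\alpha^2\le\gamma\alpha^2.$$

*Profiles.* There are at most $36$ choices of heads. Replacing $\phi_{jk}$ by $\phi_{j1}$ changes a member of $\mathcal F$ or $\mathcal G$ by at most $\varepsilon'$. Replacing it by $\phi_{11}$ changes it by at most $\varepsilon'+\varepsilon/2\le\varepsilon$. So there are nets of size $36$ at radii in $[\varepsilon,1]$, of size $36D$ at radii in $[\varepsilon',\varepsilon)$, and of size $36DD'$ at smaller radii. Since $M$ is nonincreasing and at least $100$, it is a profile. Also $|\mathcal B_\phi|\le9$.

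*Observational data.* Under $\mathbb P_0$, let $Y=T\alpha\zeta+\xi$, where $\zeta$ is a fresh unobserved sign for each record. The likelihood ratio of one record under index $k$ is $1+T\sigma_{jk}\tanh(2\alpha Y)$. For distinct $k$, the product of these ratios has mean $1$. Since $\alpha\le1/4$, each has second moment at most
$$1+2\alpha^2(\tfrac12+\alpha^2)\le e^{9\alpha^2/8}.$$
By (9), $n\alpha^2\le M(\varepsilon')/4$. So (8) bounds the total variation for $n$ records by
$$\tfrac12\big(2e^{(9/32-1/3)M(\varepsilon')}\big)^{1/2}\le1/16.\qquad∎$$

Consequently, the observational sample lowers the average error probability of a test about $(j,\beta)$ by at most $1/16$.

### B.2 The Terms $R_1$ and $R_2$

Let $\varepsilon^2=\min\{1,r(N)/2,\gamma r(n)\}$. The covariates are a bit $a$ and independent signs $u_1,\dots,u_D$. Set $P(a=1)=1/2$ and $Q(a=1)=1/(2\kappa)$, with $Q_j=Q$ for all $j$. Then $dP/dQ\le\kappa$ and $dQ/dP\le2$.

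Let $\psi_j=\varepsilon au_j/4$. Distinct effects are at squared distance $b=\varepsilon^2/16$, so Lemma 3 applies.

The Kullback–Leibler divergence from the trial law under $j$ to the trial law with $g^*=0$ is $N\varepsilon^2/128$. By (9), this is at most $M(\varepsilon)/128$. Also $\log D\ge M(\varepsilon)/4$. By Fano's inequality, any guess of $j$ from the trial has average error probability at least
$$1-\frac{M(\varepsilon)/128+\log2}{M(\varepsilon)/4}\ge0.9.$$
After subtracting $1/16$, we obtain loss at least $\varepsilon^2/64\ge R_1/128$ with probability above $1/4$.

For $R_2$, use the same trial problem with $M_{\mathcal B}$ in place of $M$ and $\varepsilon^2=\min\{1,r_{\mathcal B}(N)/2\}$. Instead of applying Lemma 3, let $\Phi$ contain only $(\psi_1,\dots,\psi_D)$. Let $\mathcal H=\{0\}$, and let $\mathcal B$ consist of $0$ and the coordinate projections.

Condition 1 is then trivial, and the observational outcomes are pure noise. The class $\mathcal G=\mathcal B_\phi$ has $(D+1)^2\le e^{M_{\mathcal B}(\varepsilon)}$ members, all within $\varepsilon$ of $0$, so it has profile $M_{\mathcal B}$. The same Fano bound gives loss at least $R_2/128$.

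### B.3 The Term $R_3$

**Choice of scale.** Put $N'=128N\log(4n)$. Let $k\ge0$ be the first integer with $M(2^{-k})\ge N'$ or $4^{-k}\le1/N'$. Set
$$\lambda=\max_{0\le j\le k}4^{-j}\min\{1,M(2^{-j})/N'\},$$
and let $\varepsilon=2^{-j}$ attain the maximum.

If $k=0$, then $\lambda=1$. If $k\ge1$, then $4^{-k}\le\lambda$ in either stopping case. Using $k-1$ in (2) then gives $s(N')\le(4+k)\lambda$. Since $k\lesssim\log(4n)$ and $s(N)\le(N'/N)s(N')$, in all cases
$$\lambda\gtrsim\min\{1,s(N)/\log^2(4n)\}.$$
Define
$$q=\max\Big\{\frac1{\kappa\rho},\frac1{4n}\Big\}\le\frac14,\qquad\eta=\min\Big\{\frac12,\ \frac{M(\varepsilon)}{N'},\ \frac{\gamma r(n)}{2q\varepsilon^2}\Big\}.$$
Because $r(n)\ge1/n$, we have $\gamma r(n)/q\ge\min\{1,\kappa\rho\gamma r(n)\}$. Hence $\eta\varepsilon^2\gtrsim R_3$.

**The trial problem.** Under $P$, the covariates are independent bits $a\sim\mathrm{Bernoulli}(\eta)$ and $u_1,\dots,u_D\sim\mathrm{Bernoulli}(q)$. The law $Q_j$ differs in two ways: $Q_j(a=1)=2\eta/\kappa$, and $u_j$ is a fair bit given $a=1$.

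On the events $\{a=0\}$, $\{a=1,u_j=0\}$ and $\{a=1,u_j=1\}$, the ratio $dP/dQ_j$ equals
$$\frac{1-\eta}{1-2\eta/\kappa},\qquad\kappa(1-q),\qquad\kappa q,$$
respectively. All three values lie in $[1/\rho,\kappa]$, so Assumption 2 holds.

Let $\psi_j=\frac\varepsilon4\big(au_j,\,a(1-u_j)\big)$, and index the two projections by $\theta\in\{0,1\}$. The effect is
$$\tau_{j,\theta}=\tfrac\varepsilon4\,a\,(u_j\oplus\theta),$$
where $\oplus$ is addition modulo $2$. Effects with the same $\theta$ are at squared distance at most $b=q\eta\varepsilon^2/8$, so Lemma 3 applies. The effects $\tau_{j,0}$ and $\tau_{j',1}$ differ by $\varepsilon/4$ on $\{a=1,u_j=u_{j'}=0\}$. Their squared distance is therefore at least $\eta\varepsilon^2/32$.

**The trial does not reveal $\theta$.** Draw $j$ uniformly. For each trial record $i$ with $a_i=1$, also disclose the bit $o_i=u_{ij}\oplus\theta$, which can only help a test. The joint law of the $a_i$ and $o_i$ does not depend on $(j,\theta)$. Given them, the treatments and outcomes have a fixed law and are independent of the $u$'s.

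Let $K=\sum_ia_i$. Its mean is $2\eta N\le M(\varepsilon)/(64\log(4n))$. By Markov's inequality, except with probability $1/16$,
$$K\le\frac{M(\varepsilon)}{4\log(4n)},\qquad\text{and then}\qquad q^{-K}\le e^{M(\varepsilon)/4}.$$

Condition on values of the $a_i$ and $o_i$ for which this holds. Let $\mathbb P_0$ make all the $u$'s independent $\mathrm{Bernoulli}(q)$ bits. The likelihood ratio under $(j,\theta)$ is
$$L_j=\prod_{i:a_i=1}\frac{\mathbf 1\{u_{ij}=o_i\oplus\theta\}}{\mathbb P_0(u_{ij}=o_i\oplus\theta)}\le q^{-K}.$$
These ratios are independent across $j$ and have mean $1$. By (8), the conditional total variation is at most $\frac12(2e^{-M(\varepsilon)/12})^{1/2}\le1/16$.

For either value of $\theta$, the trial is thus within $1/8$ of one common law. A test of $\theta$ based on the trial has average error probability at least $3/8$. With the observational sample, this is still at least $5/16$. So the loss is at least $\eta\varepsilon^2/128\gtrsim R_3$ with probability above $1/4$.

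### B.4 Rademacher Constants

Let $M=C^2/\varepsilon^2$ and $M_{\mathcal B}=C_{\mathcal B}^2/\varepsilon^2$. By the maximal inequality for sub-Gaussian variables, $J$ functions bounded by $b$ have Rademacher constant $b\sqrt{2\log J}$.

In Lemma 3, the representation has at most three coordinates. Each has constant at most $\alpha\sqrt{2\log(DD')}\le C$ or $(\varepsilon/4)\sqrt{2\log D}\le C$. The heads are $2$-Lipschitz and have constants at most $1$.

In the construction for $R_2$, the class $\Phi$ has constant $0$, and $\mathcal B$ has constant $(\varepsilon/4)\sqrt{2\log(D+1)}\le C_{\mathcal B}$.

Finally, these profiles give $r(N')\ge C/\sqrt{N'}$, $r_{\mathcal B}(N')\ge C_{\mathcal B}/\sqrt{N'}$ and $s(N')\ge C^2/N'$ for all $N'>0$. So $\mathcal R^-$ is at least the expression inside (5), divided by $\log^2(4n)$. ∎

## Appendix C. Proof of Proposition 1

**The model.** Put $k=16m^2$ and $D=16nk$. The covariate is $x=(1,\zeta,e_I)\in\mathbb R^{D+2}$, where $\zeta$ is an independent sign and $e_I$ is a standard basis vector. Thus $\|x\|_2=\sqrt3$.

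A hypothesis is a pair $(J,\theta)$, with $J\subset\{1,\dots,D\}$, $|J|=k$ and $\theta\in\{0,1\}$. Under $P$, the index $I$ is uniform. Under $Q$, it is uniform on $J$ with probability $1/2$, and uniform on the complement otherwise. Hence $dP/dQ\le2$ and $dQ/dP\le8n$. The first bound is preserved by any representation. Treatments and noise are as in Appendix B.1.

Let $\Phi$ consist of the maps $x\mapsto W_2\tanh(W_1x)$ with three hidden units and two outputs. The rows of $W_1$ have $\ell_1$ norm at most $k$. The rows of $W_2$ have $\ell_1$ norm at most $1$, and $\|W_2\|_{\infty\to2}\le1$. Let $\mathcal H=\mathcal B$ be the linear forms on $\mathbb R^2$ of $\ell_1$ norm at most $1$. The constants in (1) are then
$$C_\Phi=O(k\sqrt{\log D}),\qquad C_{\mathcal H},\,C_{\mathcal B}=O(1).$$
With $n=m^5$, the bound (1) is $\tilde O(m^{-1/2})$.

The hidden units can compute $\tanh(1)$ times each of $1$, $\zeta$ and $\mathbf 1_J(I)$. So $\Phi$ contains
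$$\phi^*(x)=\tfrac14\big(\zeta+(1-2\theta)\mathbf 1_J(I),\ 1\big).$$
Its second moment matrix under $P$ has eigenvalues at least $1/32$. The nondegeneracy restriction that Hatt et al. place on $\Phi$ may therefore be imposed as well.

Take $h_1(y)=y_1$, $h_0(y)=y_2$, $\delta_1=\theta h_0$ and $\delta_0=0$. Since $\delta_1\in\{0,h_0\}$ and $\mathcal H=\mathcal B$, Condition 1 holds at every $\phi$ with $\gamma=1$. The trial means are
$$g^*(x,1)=\tfrac14\big(\zeta+(\mathbf 1_J(I)\oplus\theta)\big),\qquad g^*(x,0)=\tfrac14.$$
The effects under $(J,0)$ and $(J',1)$ differ by $1/4$ outside $J\cup J'$. Their squared distance is at least $1/32$.

**The data do not reveal $\theta$.** Except with probability $nk/D=1/16$, no observational index falls in $J$. For every $(J,\theta)$, the observational sample is therefore within total variation $1/16$ of the law obtained by deleting $\mathbf 1_J$ from $\phi^*$.

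Draw $J$ uniformly, and disclose $o_i=\mathbf 1_J(I_i)\oplus\theta$ for each trial record. These are independent fair bits under both values of $\theta$. Given them, the signs, treatments and outcomes have a fixed law and are independent of the indices.

Also given these bits, the $m$ indices are distinct except with probability at most $\binom m2/k\le1/32$. Their law is invariant under permutations of $\{1,\dots,D\}$. Conditionally on being distinct, they are therefore uniform among distinct $m$-tuples, whatever $\theta$ is.

For either value of $\theta$, the full data are thus within $3/32$ of one common law. Every test of $\theta$ has average error probability at least $13/32>2/5$. An estimate with loss below $1/128$ would identify $\theta$, which proves the claim. ∎
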